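\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black, urlcolor=black]{hyperref}

\title[Centered permutations and orthogonal Latin squares]
{Centered random permutation matrices and the number of mutually orthogonal Latin squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
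\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{abstract}
Attach independent uniform permutation matrices $g_v$ of size $N^2$ to the vertices of a fixed graph.
We determine, up to a factor $1+o(1)$ as $N\to\infty$, the probability that for every edge $vv'$ all $N\times N$ block sums of the centered matrix $[g_v^Tg_{v'}]$ vanish.
As a consequence, for every fixed $k$, the number of ordered $k$-tuples of mutually orthogonal Latin squares of order $N$ is asymptotic to
\[
\frac{(N!)^{k(k+2)N}}{((N^2)!)^{k(k+1)/2}}
\exp\left(\binom{k+2}{3}\Big(\frac56-\frac N2\Big)\right).
\]
It also follows that almost all Latin squares have asymptotically the same number of orthogonal mates.
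The proof combines a polarization inequality with an integration formula over centered random matrices.
\end{abstract}

\maketitle

\section{Introduction}

Centering a random permutation matrix $g$, that is, replacing it by $[g]=g-\E g$, creates strong cancellations in its moments.
These cancellations drive the spectral results of \cite{B20,BC19}.
Collins and Nagatsu \cite{CN} built a Weingarten calculus around them, motivated by the question of how closely a random permutation imitates independent variables; see also \cite{CCN}.
Their asymptotic formulas concern moments whose degree is at most a small power of the dimension.

We study a question of approximate independence in which the degree is as large as the dimension.
Cut the matrices of size $N^2$ into blocks of size $N\times N$, and call $g,g'\in S_{N^2}$ \emph{orthogonal} if all block sums of $[g^Tg']$ vanish.
For a family of independent uniform permutations, the orthogonality events are pairwise independent.
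How far are they from being jointly independent?

This is a classical enumeration problem.
A family of $k+2$ pairwise orthogonal permutations encodes $k$ mutually orthogonal Latin squares of order $N$.
Let $L_k(N)$ be the number of ordered $k$-tuples of such squares.
Euler believed that $L_2(N)=0$ whenever $N\equiv2\pmod 4$.
This was refuted in \cite{BSP}, and $L_k(N)>0$ for fixed $k$ and large $N$ by \cite{CES}.
The upper bound of Luria \cite{Lu} and the lower bound of Keevash \cite{Ke} give
\[
L_k(N)=\Big((1+o(1))\,N^k\,e^{1-\binom{k+2}{2}}\Big)^{N^2};
\]
see \cite{BDS} for an account. This leaves a factor $e^{o(N^2)}$ undetermined.

Formulas with relative error $o(1)$ have been obtained for several less constrained objects.
They include Latin rectangles with $o(N)$ rows \cite{GM,Li,LLW}, orthogonal arrays of polynomially large index \cite{KLP}, and transversals of cyclic or quasirandom Latin squares \cite{EMM1,EMM2}.
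A formula for $L_1(N)$ was conjectured in \cite{Ti}.
Our main concern is $k\ge2$, where we know of no earlier asymptotic formula.
We obtain the following results.

(1) For every fixed graph $H$, we find the asymptotic probability that the permutations at the two ends of each edge are orthogonal (Theorem \ref{thm:main}).
Relative to independence, each triangle contributes a factor $e^{5/6-N/2}$, each induced four-cycle contributes $e^{1/2}$, and there is no other correction.

(2) For complete graphs this gives $L_k(N)$ up to a factor $1+o(1)$, for every fixed $k$ (Corollary \ref{cor:MOLS}).
The proof uses no construction of designs, so it is also an analytic proof of their existence for large $N$.

(3) For fixed $k$ and $l$, almost every $k$-tuple of mutually orthogonal Latin squares has $(1+o(1))L_{k+l}(N)/L_k(N)$ extensions to a $(k+l)$-tuple (Corollary \ref{cor:mates}).
For $k=l=1$ this refines the theorem of Bowtell and Montgomery \cite{BM} that almost every Latin square has an orthogonal mate.

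(4) The main tool is a polarization inequality (Theorem \ref{thm:polar}).
Our probability is a coefficient of a polynomial, for which Cauchy's estimate on the torus is too large by a factor exponential in $N^2$.
The inequality removes this exponential loss for polynomials that remain bounded under large random perturbations of their variables.

The division of the argument into a global estimate and a local expansion follows the circle method, as in \cite{KLP,EMM1,EMM2}.
Theorem \ref{thm:polar} combines a weighted Cauchy--Fantappi\`e formula, of the kind used in \cite{BA}, with Ball's functional Santal\'o inequality \cite{Ba}.
The insensitivity to noise that it exploits is akin to the low complexity conditions of \cite{CD,El}.
The local expansion starts from a representation of the coefficient $a_k(N)$ of \cite{CN} (Remark \ref{rem:ak}), and it uses a Hessian bound in the spirit of \cite{Ch}.

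The paper is arranged as follows.
Section \ref{sec:statement} fixes the notation and states the main theorem.
Section \ref{sec:polar} proves the polarization inequality.
Section \ref{sec:integration} develops the centered integration formula, and Section \ref{sec:truncation} shows that its terms of low degree compute our probability.
We evaluate them in Section \ref{sec:asymptotics}.
Section \ref{sec:examples} contains the applications to Latin squares.

\section{Orthogonal Permutation Matrices}\label{sec:statement}

\subsection{Notations}
Let $H$ be a fixed simple graph on $[r]=\{1,\dots,r\}$ with edge set $E\ne\emptyset$.
We write edges as $e=vv'$ with $v<v'$, and fix a total order on $E$.
The positive constants $c,C$ may depend on $H$ and change from line to line, and $N$ is large. Put
\begin{gather*}
M=N^2,\qquad L=\log N,\qquad \eps=N^{-1/(20|E|)},\\
R=\eps^{-3},\qquad \kappa=\eps^{5/2},\qquad m=\lfloor\eps^2M\rfloor .
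\end{gather*}
Thus $NL\ll L^C\eps^3M\ll\kappa M\ll L^{-C}\eps^2M$.
A quantity is \emph{negligible} if it is $O(e^{-c\kappa M})$.

For a vector or matrix $x$, let $\av x$ be the average of its entries, and let $|x|_\ell=(\av|x|^\ell)^{1/\ell}$.
We write $\|x\|_2$ for the unnormalized Euclidean norm, $\|x\|$ for the operator norm, and $x\circ y$ for the entrywise product.
The pairing $\langle s,x\rangle=\sum s_{ij}x_{ij}$ is bilinear.
Let $\one=(1,\dots,1)^T\in\C^N$ and $J=\one\one^T$.
Let $\cR$ be the group, under $\circ$, of rank one $N\times N$ matrices with entries in the unit circle $\mathbb T$.
Integrals over tori and spheres are normalized.

A polynomial on $M_N(\C)$ is \emph{balanced} if it is homogeneous of degree $N$ in every row and every column. The basic example is
\[
F(s)=\prod_{i,j}s_{ij}.
\]
The balanced part of an entire function $\Phi$ is $\Pi\Phi(x)=\int_\cR\overline{F(\eta)}\,\Phi(\eta\circ x)\dd\eta$.

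\subsection{The probability of joint orthogonality}
Let $g_1,\dots,g_r$ be independent and uniform in $S_M$.
Split $[M]$ into $N$ consecutive intervals of length $N$, and let $f_v(n)$ be the index of the interval containing $g_v(n)$.
Then $f_v$ is uniform among the maps $[M]\to[N]$ that take each value $N$ times.
With the convention that $g_{nn'}=1$ when $g(n)=n'$, the $(i,j)$ block sum of $[g_v^Tg_{v'}]$ is
\[
\#\{n: f_v(n)=i,\ f_{v'}(n)=j\}-1 .
\]
So $g_v$ and $g_{v'}$ are orthogonal exactly when $(f_v,f_{v'}):[M]\to[N]^2$ is bijective. This has probability
\[
\theta_N=\frac{(N!)^{2N}}{M!}=e^{-M+O(NL)}.
\]
Let $P_H(N)$ be the probability that $g_v$ and $g_{v'}$ are orthogonal for all $vv'\in E$.

\begin{theorem}\label{thm:main}
Let $H$ be a fixed graph with $\triangle$ triangles and $\square$ induced four-cycles. As $N\to\infty$,
\[
P_H(N)=(1+o(1))\,\theta_N^{|E|}\exp\left(\Big(\frac56-\frac N2\Big)\triangle+\frac12\,\square\right).
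\]
\end{theorem}

The proof occupies Sections \ref{sec:polar} to \ref{sec:asymptotics}.
For a family $x=(x^e)_{e\in E}$ of $N\times N$ matrices, set
\[
G(x)=\E\prod_{e=vv'}\prod_{n\in[M]}x^e_{f_v(n)f_{v'}(n)} .
\]
This polynomial is balanced in each $x^e$. If $\partial^e$ is the matrix of derivatives in $x^e$, then
\begin{equation}\label{eq:coefficient}
P_H(N)=\Big(\prod_eF(\partial^e)\Big)G(0).
\end{equation}
For $w=(w_v)_{v\in[r]}\in(\mathbb T^N)^r$, put
\[
\tau(w,x)=N^{-r}\sum_{i_1,\dots,i_r}\prod_vw_v(i_v)\prod_{e=vv'}x^e_{i_vi_{v'}} .
\]
Expanding the $M$-th power shows that
\begin{equation}\label{eq:G}
G(x)=\varpi^{-r}\int\tau(w,x)^M\prod_{v,i}w_v(i)^{-N}\dd w,
\end{equation}
where $\varpi=M!/((N!)^NN^M)=e^{O(NL)}$.

\section{A Polarization Inequality}\label{sec:polar}

\subsection{The general inequality}
We use the following result of Ball \cite{Ba}; see also \cite{AKM}.
If $f_1,f_2\ge0$ are even integrable functions on $\mathbb R^d$ with $f_1(x)f_2(y)\le e^{-x\cdot y}$ for all $x,y$, then $\int f_1\int f_2\le(2\pi)^d$.

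A \emph{body} in $\C^M$ will mean a compact convex neighborhood of $0$ that is invariant under $\mathbb T$.
Given a body $\cB$ and a homogeneous polynomial $D$ of degree $M$, set
\[
\|s\|_*=\frac1M\max_{x\in\cB}|\langle s,x\rangle|,\qquad \|D\|_*=\max_{\|s\|_*\le1}|D(s)|.
\]
In the next theorem $M\ge1$ and $R>0$ are arbitrary.

\begin{theorem}\label{thm:polar}
Let $\cB,\cK\subset\C^M$ be bodies.
Assume that a vector of independent centered circular complex Gaussians of variance $4R^2$ lies in $\cK$ with probability at least $1/2$.
Then, for every homogeneous $D$ of degree $M$ and every polynomial $\Phi$,
\[
|D(\partial)\Phi(0)|\le2\exp\Big(-M+\frac{M+\max_\cB\|x\|_2^2}{R}\Big)\|D\|_*\max_{\cB+\cK}|\Phi| .
\]
\end{theorem}

\begin{proof}
Let $y(s)$ be the point of $\cB$ nearest to $R\bar s$, and let $z(s)$ be the point of $\cK$ nearest to $R^2\bar s$.
Then $x(s)=y(s)+z(s)$ is $(R+R^2)$-Lipschitz.
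The variational inequality for nearest points gives, for $y'\in\cB$ and $z'\in\cK$,
\begin{equation}\label{eq:nearest}
\begin{split}
\re\langle s,y'\rangle&\le\re\langle s,y(s)\rangle+\|y'\|_2^2/(4R),\\
\re\langle s,z'\rangle&\le\re\langle s,z(s)\rangle+\|z'\|_2^2/(4R^2).
\end{split}
\end{equation}
We claim that, with Lebesgue measure on $\C^M$,
\begin{equation}\label{eq:CF}
D(\partial)\Phi(0)=\pi^{-M}\int D(s)\Phi(x(s))e^{-\langle s,x(s)\rangle}\det\Big(\frac{\partial x}{\partial\bar s}\Big).
\end{equation}
With $\bar s$ in place of $x(s)$, this is the orthogonality relation for Gaussian monomials.
Up to a constant, the right-hand side is the integral over the graph of $x$ of the form $D(s)\Phi(x)e^{-\langle s,x\rangle}\dd s\wedge\mathrm dx$.
This form is holomorphic of top degree on $\C^{2M}$, hence closed.
Along the homotopy $x_t=(1-t)\bar s+tx(s)$, the quantity $\re\langle s,x_t\rangle$ grows at least linearly in $\|s\|_2$, uniformly in $t$, by \eqref{eq:nearest}.
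There is therefore no boundary term at infinity, and Stokes' theorem for Lipschitz chains gives \eqref{eq:CF}.

The determinant has modulus at most $(R+R^2)^M$.
Since $t^M\le e^{M(t-1)}$ for $t\ge0$, the first line of \eqref{eq:nearest} gives
\[
|D(s)|e^{-\re\langle s,y(s)\rangle}\le\|D\|_*\exp\big(-M+\max_\cB\|x\|_2^2/(4R)\big).
\]
By the second line, Ball's inequality applies to the function $e^{-\re\langle s,z(s)\rangle}$ of $\bar s$ and the function $1_\cK(z')e^{-\|z'\|_2^2/4R^2}$ of $z'$.
The latter has integral at least $\frac12(4\pi R^2)^M$, so the former has integral at most $2(\pi/R^2)^M$.
Insert these three bounds in \eqref{eq:CF}.
\end{proof}

\subsection{Two bodies adapted to the graph}
From now on we take
\[
\cK=\{x\in M_N(\C): |x|_\infty\le RL,\ \|x\|\le RL\sqrt N\},
\]
which satisfies the hypothesis of Theorem \ref{thm:polar}.
Let $\cA$ be the body of all sums $A_0+A_1+A_2$, where $|A_i|_\infty\le1$, all row and column sums of $A_1$ vanish, and
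\[
\|A_0\|\le\sqrt N,\qquad |A_1|_2\le\eps,\qquad |A_2|_2\le\eps^2,\qquad|\av A_2|\le\eps^3 .
\]
With $\ell=2|E|$, let
\[
\cB_0=\{x:|x|_\infty\le2,\ \|x\|\,|x|_\ell^{\ell-1}\le N\}.
\]
Finally, let $\cB$ be the convex hull of $\cB_0$ and of all $\eta\circ(J+A)$ with $\eta\in\cR$ and $A\in L\cA$.
The body $\cB$ is $\cR$-invariant and contains the unit polydisc.
In particular $|s|_1\le\|s\|_*$, and $\|F\|_*\le1$ because $|F(s)|\le|s|_1^M$.

\begin{lemma}\label{lem:tau}
Let $w\in(\mathbb T^N)^r$.
\begin{enumerate}
\item If all $x^e\in\cB+\cK$, then $|\tau(w,x)|\le1+L^C\eps^3$.
\item If all $x^e\in J+L\cA$ and $\beta^2=1-\prod_v|\av w_v|$, then
\[
\Big|\tau(w,x)-\prod_v\av w_v\Big|\le L^C\eps(\beta^2+\eps^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\E$ is the average over $i_1,\dots,i_r$.
Since $H$ is simple, fixing all indices outside an edge $e$ turns the factors other than $x^e$ into a rank one matrix. Hence
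\begin{equation}\label{eq:counting}
|\tau(w,x)|\le\frac{\|x^e\|}{N}\prod_{e'\ne e}|x^{e'}|_\ell
\end{equation}
for all $x$, by H\"older's inequality.
Thus summands from $\cK$, and summands of type $A_0$, can be deleted at a cost of at most $C(RL)^{|E|}N^{-1/2}\le\eps^3$.
By multilinearity, and after absorbing the matrices $\eta$ into $w$, we may assume that each $x^e$ lies in $\cB_0$ or equals $J+LA_1^e+LA_2^e$.

Let $\Theta$ be the product of the weights $w_v(i_v)$ and of the factors in $\cB_0$. Set $\mu=|\E\Theta|$.
Over the factors in $\cB_0$, which we may assume nonzero, set $\lambda=\prod|x^e|_\ell$ and $\vartheta=\min\|x^e\|/(N|x^e|_\ell)\le1$. Both are $1$ if there is no such factor.
We have $\E|\Theta|^2\le\lambda^2$, and $\mu\le\lambda\vartheta$ by \eqref{eq:counting}.
The definition of $\cB_0$ gives $\lambda\le\vartheta^{-1/2}$, so $\lambda\mu\le1$.
As $\mu\le\lambda\le C$, it follows that
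\[
\beta^2:=1-\mu\ge0,\qquad \E|\Theta-\E\Theta|^2\le C\beta^2 .
\]

Let $vv'$ be an edge of the second type.
Given the other indices, write $\Theta=\alpha(i_v)\alpha'(i_{v'})$ with $\alpha,\alpha'$ bounded, and let $\varsigma,\varsigma'$ be their standard deviations. Then
\begin{equation}\label{eq:sd}
\E(\varsigma^2+\varsigma'^2)\le C\beta^2.
\end{equation}
This is trivial if $\mu<1/2$.
Otherwise, $\varsigma^2+\varsigma'^2$ is at most $C$ times the conditional mean of $|\Theta-\E\Theta|^2$.
Indeed, the conditional variance of $\Theta$ is at least $\varsigma^2|\av\alpha'|^2+\varsigma'^2|\av\alpha|^2$, which suffices when $|\av\alpha\av\alpha'|\ge1/4$.
In the remaining case that conditional mean is at least $1/16$.

Now expand $\tau-\E\Theta$. Up to factors $L^C$, the terms are bounded as follows.
\begin{itemize}
\item A single factor $A_2$ gives $\eps^3+\beta\eps^2$. A factor $A_2$ together with another factor $A_1$ or $A_2$ gives $\eps^3$, by Cauchy--Schwarz.
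\item A single factor $A_1$ gives $\eps\,\E\varsigma\varsigma'\le C\eps\beta^2$, since its row and column sums vanish.
\item Suppose that at least two factors $A_1$ form a graph with a leaf $v'$ attached to $v$. The average over $i_{v'}$ is at most $C\varsigma'$ times the $|\cdot|_2$ norm of row $i_v$ of $A_1^{vv'}$. As $\varsigma'$ does not depend on $i_v$, Cauchy--Schwarz and \eqref{eq:sd} give $\beta\eps^2$.
\item A graph of factors $A_1$ without leaves contains a triangle or a path with three edges. Cauchy--Schwarz on these three edges gives $\eps^3$.
\end{itemize}
Hence $|\tau-\E\Theta|\le L^C\eps(\beta^2+\eps^2)$, which proves both assertions.
\end{proof}

Applying Theorem \ref{thm:polar} to one matrix at a time, and using \eqref{eq:G}, we obtain:

\begin{corollary}\label{cor:polar}
For homogeneous polynomials $D_e$ of degree $M$,
\[
\Big|\Big(\prod_eD_e(\partial^e)\Big)G(0)\Big|\le\theta_N^{|E|}\,e^{L^C\eps^3M}\prod_e\|D_e\|_* .
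\]
\end{corollary}

We may therefore replace $F$ in \eqref{eq:coefficient} by any $\widetilde F$ for which $\|F-\widetilde F\|_*$ is negligible.
The next two sections construct such an $\widetilde F$.

\section{Integration over Centered Matrices}\label{sec:integration}

\subsection{Splitting off one singular value}
A \emph{parameter} is a triple $\pi=(t,p,q)$ with $t>0$, $p,q\in(0,\infty)^N$ and $\av p=\av q=1$. Set
\[
\sigma=tpq^T,\qquad Q_p=I-\one p^T/N,\qquad \cN_p=\sum_i(\sqrt{p_i}-1)^2 .
\]
We call $\pi$ \emph{admissible} if $0.9\le t\le1.1$ and $\cN_p,\cN_q\le\eps^2N$.
Under $\E_\pi$, the three components are independent, $tM$ is Gamma distributed with shape $M+2N-1$, and $p/N$ and $q/N$ are Dirichlet$(N+1,\dots,N+1)$.

Let $Z,S$ be matrices of commuting indeterminates.
Let $\mathcal W$ be the linear form on polynomials in $Z,S$ that is multiplicative over positions $(i,j)$ and satisfies $\mathcal W(Z_{ij}^kS_{ij}^l)=k!\,\delta_{kl}$.
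For a polynomial $\phi$, define
\begin{equation}\label{eq:I}
\cI_\pi(\phi)=\frac{1}{F(\sigma)}\,\mathcal W\Big[F(\sigma+S)\det\Big(I-\frac{S^TA}{tM}\Big)^2\phi(A)\Big],\qquad A=Q_pZQ_q^T.
\end{equation}
The matrix $A$ is centered, in the sense that $p^TA=0$ and $Aq=0$.

Write $\phi_{\le}$ for the Taylor polynomial of $\phi$ of degree $m$ at $0$.
For a function of several matrices, we truncate at degree $m$ in each of them.
We define $\widetilde F$ by requiring that, for every polynomial $\Phi$,
\begin{equation}\label{eq:Ftilde}
\widetilde F(\partial)\Phi(0)=c_N\,\E_\pi\Big[1_{\mathrm{adm}}\,\cI_\pi\big((\Pi\Phi)(J+\cdot)_{\le}\big)\Big],
\end{equation}
where
\begin{equation}\label{eq:cN}
c_N=\frac{(M+2N-2)!\,(N!)^{2N}}{((M+N-1)!)^2}=(e+o(1))\,\theta_N .
\end{equation}
The polynomial $\widetilde F$ is balanced, and $\widetilde F(s)$ is the right-hand side of \eqref{eq:Ftilde} for $\Phi=e^{\langle s,\cdot\rangle}$.

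This definition comes from a Gaussian integral.
Let $X$ be an $N\times N$ matrix of independent standard complex Gaussians, so that $F(s)=\E[F(\bar X)e^{\langle s,X\rangle}]$.
Let $\chi(X)$ be the number of eigenvalues of $X^*X$ in $[0.9M,1.1M]$.
For $\rho$ in this interval and unit vectors $u,u'$, put $X_1=\sqrt\rho\,uu'^T$.
Let $Y$ be standard Gaussian on the space $\{Y:u^*Y=0,\ Y\bar u'=0\}$, and set
\[
\Sigma(z)=e^{-\rho}\,\E_Y\Big[\det(I-Y^*Y/\rho)^2F(\bar X_1+\bar Y)\,e^{\langle s,X_1+zY\rangle}\Big].
\]
To $(\rho,u,u')$ we associate the parameter $t=\rho/M$, $p_i=N|u_i|^2$, $q_j=N|u'_j|^2$.
We integrate against $\mathrm d\mathsf m=\rho^{2N-2}\dd\rho\dd u\dd u'/((N-1)!)^2$, which has total mass $e^{O(NL)}$.

\begin{lemma}\label{lem:svd}
We have
\[
\E\big[\chi(X)F(\bar X)e^{\langle s,X\rangle}\big]=\int\Sigma(1)\dd\mathsf m,\qquad
\widetilde F(s)=\int1_{\mathrm{adm}}\,\Sigma_\le(1)\dd\mathsf m .
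\]
\end{lemma}

\begin{proof}
The singular vectors of $X$ are Haar distributed, and its unordered squared singular values have density
\[
\prod_{i<j}(\rho_i-\rho_j)^2\prod_ie^{-\rho_i}\Big/\prod_{j=1}^Nj!\,(j-1)!\,;
\]
see \cite[Chapter 3]{Fo}. Singling out one of the $N$ values gives the first formula.

For the second, averaging over the phases of the coordinates of $u,u'$ replaces $e^{\langle s,\cdot\rangle}$ by its balanced part $\Phi$.
Put $A=Y/X_1$ entrywise, and $S=\bar Y\circ X_1$. Since $\Phi$ is balanced,
\[
F(\bar X_1+\bar Y)\Phi(X_1+zY)=F(\sigma+S)\Phi(J+zA).
\]
The matrix $Y^*Y$ is diagonally conjugate to $S^TA$. The only nonzero Wick contractions are
\[
\E A_{ij}S_{kl}=(\delta_{ik}-p_k/N)(\delta_{jl}-q_l/N),
\]
as in \eqref{eq:I}. So the expectation over $Y$ equals $F(\sigma)\,\cI_\pi(\Phi(J+z\,\cdot))$.
Finally, $F(\sigma)=\rho^M\prod_i|u_iu_i'|^{2N}$. Hence the image of $e^{-\rho}F(\sigma)\dd\mathsf m$ is $c_N$ times the law of $\pi$, restricted to $0.9\le t\le 1.1$.
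\end{proof}

\subsection{Reformulation with bounded variables}
Let $\xi,\zeta,\varrho$ be independent.
Here $\xi=3e^{\mathrm i\vartheta}$ has density $1+\frac23\cos\vartheta$ with respect to the uniform law of $\vartheta$, $\zeta$ is uniform on $\mathbb T$, and $\varrho$ is a standard exponential variable.
Set $b=\xi+\zeta$ and $b'=\varrho\bar\zeta$. Then $|b|\le4$ and, coefficientwise in $y'$,
\begin{equation}\label{eq:mgf}
\E e^{yb+y'b'}=(1+y)e^{yy'} .
\end{equation}
Consequently, for a single position and any $\lambda\ne0$,
\begin{equation}\label{eq:oneentry}
\mathcal W\big[(\sigma+S)\phi(Z,S)\big]
=\lambda\,\E\Big[e^{(\sigma/\lambda-1)b}\,\phi\big(b/\lambda,\ \lambda(1+b')-\sigma\big)\Big],
\end{equation}
because both sides equal $(\sigma+y)e^{yy'}$ for $\phi=e^{yZ+y'S}$.
The identity extends to functions that are entire in $Z$ and polynomial in $S$.

\begin{remark}\label{rem:ak}
Let $\gamma$ be Gamma distributed with shape $N+1$, and let $b_1,\dots,b_k$ be independent copies of $b$, independent of $\gamma$, with $k\le N$.
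Since $\E\gamma^{-l}=(N-l)!/N!$, the basic coefficient of \cite{CN} is
\[
a_k(N)=\int_{S_N}[g_{11}]\cdots[g_{kk}]\dd g=\E\prod_{j=1}^k\Big(\frac{b_j}{\gamma}-\frac1N\Big).
\]
Proposition \ref{prop:rep} below is a matrix version of this formula, with one variable of Gamma type for each row and each column.
\end{remark}

For $e\in E$, let $(b^e,b'^e)$ be a pair of matrices filled with independent copies of $(b,b')$, and put $a^e=b^e-J$.
The variable $b$ is a Lipschitz image of a standard Gaussian vector.
So $a=(a^e)$ satisfies the Poincar\'e inequality and Gaussian concentration with absolute constants \cite{Le}.
Let $d_e$ be the $|\cdot|_2$ distance from $a^e$ to $\{x:|x|_\infty\le5,\ \|x\|\le C\sqrt N\}$, where $C$ is chosen so that this set has probability at least $1/2$. Then
\begin{equation}\label{eq:conc}
\mathbb P(d_e>y)\le2e^{-cy^2M}.
\end{equation}
Let $\cG$ be the convex set of all $a$ such that $|a^e|_\infty\le5$ and $d_e\le\eps$ for every $e$.

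Fix a small absolute constant $\delta>0$, and set
\[
\hat p_i=\max(p_i,\delta),\qquad K_p=Q_p\operatorname{diag}(\hat p)^{-1},\qquad
\Omega(p)=\prod_{i:\,p_i<\delta}(e^8\delta/p_i)^N .
\]
Thus $K_p(i,k)=(\delta_{ik}-p_k/N)/\hat p_k$. The matrices $K_p$ and $K_p^T$ have bounded norm on $\ell^\infty$ and on $\ell^2$, and
\begin{equation}\label{eq:K}
\|K_p-I\|_2^2\le C(1+\cN_p),\qquad\|K_p\one\|_2^2\le C\cN_p .
\end{equation}

\begin{lemma}\label{lem:dirichlet}
If $\delta$ is small enough, then $\E_\pi[\Omega(p)e^{N\cN_p/2}]\le e^{CN}$ and $\E_\pi[\Omega(p)1_{\min p_i<\delta}]\to0$.
\end{lemma}

\begin{proof}
By Stirling's formula, the density of $(p_1,\dots,p_{N-1})$ is at most $(C\sqrt N)^N\prod p_i^N$, with $C$ absolute.
We have $\sum(p_i-1)=0$ and $\log x-x+1\le-(\sqrt x-1)^2$.
If $j$ coordinates are below $\delta$, it follows that
\[
\Omega(p)\prod_ip_i^N\le(e^{10}\delta)^{Nj}e^{-N\cN_p}.
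\]
Now use $\int_0^\infty e^{-N(\sqrt x-1)^2/2}\dd x\le C/\sqrt N$.
\end{proof}

Let $\pi=(\pi^e)$ be a family of admissible parameters.
We also write $\cI_\pi$ for $\bigotimes_e\cI_{\pi^e}$, and put $\Omega=\prod_e\Omega(p^e)\Omega(q^e)$ and $\cN_\pi=\sum_e(\cN_{p^e}+\cN_{q^e})$.
For each $e$, let $\hat h^e$ be any matrix that depends measurably on $(b^{e'})_{e'<e}$ and satisfies $|\hat h^e|_\infty\le4\eps^{3/2}$.
Omitting the superscript $e$, define
\begin{gather*}
\hat\sigma=t\hat p\hat q^T,\qquad \hat a=a-\hat h\circ b,\qquad A=t^{-1}K_p(J+\hat a)K_q^T,\\
S_{ij}=\hat\sigma_{ij}(1+b'_{ij})/(1-\hat h_{ij})-\sigma_{ij}.
\end{gather*}
Taking products over all edges, and for $U$ and $\omega$ over all positions, set
\[
\cD=\prod\det\Big(I-\frac{S^TA}{tM}\Big)^2,\quad
U=\prod\frac{e^{-\hat hb}}{1-\hat h},\quad
\omega=\prod\frac{\hat\sigma}{\sigma}e^{(\sigma/\hat\sigma-1)(1-\hat h)b}.
\]

\begin{proposition}\label{prop:rep}
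For every polynomial $\phi$ of $(A^e)_{e\in E}$,
\begin{equation}\label{eq:rep}
\cI_\pi(\phi)=\E[\omega\,\cD\,U\,\phi(A)].
\end{equation}
Moreover, $A^e\in C(1+d_e/\eps)\cA$, and
\begin{equation}\label{eq:weights}
|\omega|\le\Omega,\qquad \|\cD\|_{L^4}\le e^{C(1+\cN_\pi)},\qquad\|U\|_{L^4}\le e^{C\eps^3M}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on all edges but the last, and apply \eqref{eq:oneentry} to the positions of the last edge, with $\lambda=\hat\sigma/(1-\hat h)$.
The result does not depend on the last $\hat h^e$. Repeating this in decreasing order proves \eqref{eq:rep}.

The bound on $\omega$ is immediate.
Since $\log U=-\langle\hat h,a\rangle+O(\eps^3M)$, the bound on $U$ follows from the conditional Hoeffding lemma.
The entries of $A$ are bounded. So the entries in row $j$ of $S^TA/(tM)$ are bounded by
\[
y_j=C\hat q_jN^{-2}\sum_i\hat p_i(1+\varrho_{ij}).
\]
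By Hadamard's inequality, the squared determinant has modulus at most $\prod_j(1+2y_j+Ny_j^2)$.
These factors are independent, and their fourth moments are at most
\[
1+C(1+q_j)^8/N\le\exp\big(C/N+C(\sqrt{q_j}-1)^2\big).
\]
This proves \eqref{eq:weights}.

Put $\eps'=\eps+d_e$. By \eqref{eq:K}, we can write $A=A_0'+A_1'$ with bounded entries, $\|A_0'\|\le C\sqrt N$ and $|A_1'|_2\le C\eps'$.
Let $A_i=Q_\one A_i'Q_\one$ for $i=0,1$, and $A_2=A-Q_\one AQ_\one$.
Admissibility lets us write $\one-q=q'+q''$ with $|q'|_2\le C\eps$ and $|q''|_1\le C\eps^2$, and likewise for $p$.
The vector of row averages $y=A\one/N=A(\one-q)/N$ therefore satisfies $|y|_2\le C\eps\eps'$ and $|y|_\infty\le C\eps$.
The same holds for columns, so $|A_2|_2\le C\eps\eps'$.
Since $p^Ty=0$, we also have $|\av A_2|=|\av((\one-p)\circ y)|\le C\eps^2\eps'$.
\end{proof}

By \eqref{eq:conc}, the variables $1+d_e/\eps$ are bounded in $L^{4m}$, and they are independent.
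Let $\phi$ be entire, with $|\phi|\le1$ on $(L\cA)^E$.
Cauchy's estimate bounds its homogeneous term of multidegree $(l_e)$ at $A$ by $\prod_e(C(1+d_e/\eps)/L)^{l_e}$. Hence
\begin{equation}\label{eq:taylor}
\|\phi_\le(A)\|_{L^4}\le C,\qquad|\phi(A)-\phi_\le(A)|\le2^{-m}\ \text{ on }\cG .
\end{equation}

\section{Reduction to Low Degrees}\label{sec:truncation}

We first compare $F$ and $\widetilde F$ on a very small ball. The three circles theorem then propagates the estimate.

\begin{lemma}\label{lem:local}
If $\|s-J\|_2\le e^{-L^4}$, then $|F(s)-\widetilde F(s)|\le e^{-c\eps^2M}$.
\end{lemma}

\begin{proof}
(i) We show that $\E[(1-\chi)F(\bar X)e^{\langle s,X\rangle}]=O(e^{-cM})$.
Let $X_0=\langle J,X\rangle/N$.
Only the part of degree $M$ of the exponential contributes, and it is the sum of
\[
\Phi_l=\frac{(NX_0)^{M-l}\langle s-J,X\rangle^l}{(M-l)!\,l!},\qquad 0\le l\le M.
\]
Tilt the law of $X$ by $|X_0|^{2M}/M!$.
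Then $|X_0|^2$ is Gamma distributed with shape $M+1$, and the law of $X-X_0J/N$ is unchanged.
So $\chi=1$ outside an event of tilted probability $e^{-cM}$. H\"older's inequality now gives
\[
\|(1-\chi)\Phi_l\|_{L^2}\le Ne^{M/2}\binom Ml e^{-lL^4}e^{-c(M-l)} .
\]
Since $\|F(X)\|_{L^2}=1$, the terms with $l>l_0=\lfloor M/L^3\rfloor$ contribute $O(e^{-M})$.

For the other terms, choose real orthonormal bases in which $X_0$ is the $(1,1)$ entry.
The function $\chi$ is unchanged when all rows but the first, or all columns but the first, are multiplied by a common phase.
We may thus replace $F$ by the sum $F'$ of its monomials that have degree at most $l_0$ outside the first row and degree at most $l_0$ outside the first column.
These monomials are divisible by $X_0^j$, where $j=M-2l_0$.
In the original coordinates, $\partial_{X_0}^jF$ is $j!\,N^{-j}$ times the elementary symmetric polynomial of degree $M-j$. Therefore
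\[
\|F'\|_{L^2}^2\le\frac{\|\partial_{X_0}^jF\|_{L^2}^2}{j!}=\frac{j!}{M^j}\binom Mj=e^{-M+o(M)} .
\]
The claim follows by Cauchy--Schwarz.

(ii) We bound $\Sigma(z)$ for $|z|\le6/5$.
By Wick's formula, the factor $e^{z\langle s,Y\rangle}$ may be removed if $\bar Y$ is replaced by $\bar Y+zs^\perp$ while $Y$ is kept fixed.
Here $s^\perp$ is the orthogonal projection of $s$ on the space where $\bar Y$ lives.
We may then replace $(Y,\bar Y)$ by $(MY,\bar Y/M)$, which has the same polynomial moments.
The squared determinant is still $e^{O(NL)}$ in $L^2$. The inequality $|x|\le e^{(|x|^2-1)/2}$ gives
\[
|F(\bar X_1+zs^\perp+\bar Y/M)|\le\exp\tfrac12\big(\rho-M+\|zs^\perp+\bar Y/M\|_2^2\big).
\]
Put $\alpha=|\sum u_i|/\sqrt N$, $\alpha'=|\sum u_i'|/\sqrt N$ and $\gamma=\alpha\alpha'$. Then
\[
\|J^\perp\|_2^2=M(1-\alpha^2)(1-\alpha'^2)\le M(1-\gamma)^2,
\]
and $|\langle J,X_1\rangle|=M\sqrt t\,\gamma$. Since $(t+1)/2\ge\sqrt t\ge\sqrt{0.9}$, we obtain
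\[
\begin{split}
\log|\Sigma(z)|&\le M\Big(\sqrt t\,\gamma-\frac{t+1}2+\frac{18}{25}(1-\gamma)^2\Big)+O(NL)\\
&\le-\tfrac15M(1-\gamma)+O(NL).
\end{split}
\]

We have $\alpha\le1-\cN_p/(2N)$, and similarly for $\alpha'$.
So the inadmissible parameters contribute at most $e^{-c\eps^2M}$ to $\int\Sigma(1)\dd\mathsf m$.
Cauchy's estimate gives $|\Sigma(1)-\Sigma_\le(1)|\le(5/6)^me^{O(NL)}$.
Together with (i) and Lemma \ref{lem:svd}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:symbol}
The quantity $\|F-\widetilde F\|_*$ is negligible.
\end{proposition}

\begin{proof}
For $\eta\in\cR$, put
\[
n_0(s,\eta)=|\av(s\circ\eta)|,\qquad n_1(s,\eta)=\max_{A\in\cA}|\av(s\circ\eta\circ A)|.
\]
The definition of $\cB$ gives
\begin{equation}\label{eq:n0n1}
n_0(s,\eta)+L\,n_1(s,\eta)\le\|s\|_* .
\end{equation}
The balanced part of $e^{\langle s,x\rangle}$ is $\int_\cR\overline{F(\eta)}\langle s,\eta\circ x\rangle^M\dd\eta/M!$.
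Insert it in \eqref{eq:Ftilde}, apply Proposition \ref{prop:rep} to one edge with $\hat h=0$, and expand the $M$-th power at $x=J+A$.
Using Lemma \ref{lem:dirichlet} and the boundedness of $1+d_e/\eps$ in $L^{4m}$, we get
\begin{equation}\label{eq:global}
|\widetilde F(s)|\le e^{O(NL)}\max_{\eta\in\cR}\big(n_0(s,\eta)+Cn_1(s,\eta)\big)^M
\end{equation}
for every $s$.

Let $\|s\|_*\le1$. If $|s|_1\le1-\kappa$, then $|F(s)|\le e^{-\kappa M}$.
Also $n_0+Cn_1\le(1+n_0)/2\le1-\kappa/2$ by \eqref{eq:n0n1}, so $\widetilde F(s)$ is negligible as well.

Suppose now that $|s|_1>1-\kappa$. We first show that $s$ is close to $\cR$.
Choose $y$ with entries in $\mathbb T$ such that $s\circ y=|s|$.
Testing $s$ against $\min(2,(N/\|y\|)^{1/\ell})\,y\in\cB_0$ gives $\|y\|\ge(1-C\kappa)N$.
Hence $y$ is within $C\sqrt\kappa$ of a rank one matrix in the norm $|\cdot|_2$.
Taking phases, we may choose this matrix in $\cR$.

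Next let $\psi(x)=\min(|x|,|x|^2)$, and let $f$ be $|s|-1$ truncated entrywise to $[-1,1]$.
For a small constant $c$, testing $s$ against $y\circ(1+cf)/|1+cf|_\ell\in\cB_0$ gives
\[
1-\kappa+c\av f+c\av\psi(|s|-1)\le|1+cf|_\ell\le1+c\av f+Cc^2\av f^2 .
\]
So $\av\psi(|s|-1)\le C\kappa$.
Both $\|s\|_*$ and $|F(s)-\widetilde F(s)|$ are $\cR$-invariant.
We may therefore assume that $\av\psi(s-1)\le C\kappa$ and, after a rotation by an angle $O(\sqrt\kappa)$, that $\av s\ge0$.
Since $|x|-\re x\le C\psi(x-1)$, we then have $|\av s-1|\le C\kappa$.

Put $s_z=J+z(s-J)$ for $|z|\le2$.
From $\log|1+x|\le\re x+C\psi(x)$ we get $|F(s_z)|\le e^{C\kappa M}$.
For $\eta\in\cR$ and $\beta^2=1-|\av\eta|$, we have
\[
n_0(s-J,\eta)\le C(\kappa+\beta\sqrt\kappa).
\]
Lemma \ref{lem:tau}, with $w=1$ and all but one matrix equal to $J$, shows that $\|J\|_*\le1+\kappa$.
By \eqref{eq:n0n1}, both $n_1(J,\eta)$ and $n_1(s,\eta)$ are then at most $C(\kappa+\beta^2)/L$. Hence
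\[
n_0(s_z,\eta)+Cn_1(s_z,\eta)\le1-\beta^2+C(\kappa+\beta\sqrt\kappa+\beta^2/L)\le1+C\kappa,
\]
and \eqref{eq:global} gives $|\widetilde F(s_z)|\le e^{C\kappa M}$.

Lemma \ref{lem:local} applies to $s_z$ when $|z|\le e^{-L^4}/(2M)$. The three circles theorem, evaluated at $z=1$, yields
\[
\log|F(s)-\widetilde F(s)|\le-c\eps^2M/L^4+C\kappa M\le-\kappa M.\qedhere
\]
\end{proof}

\section{Asymptotic Behavior of the Centered Integral}\label{sec:asymptotics}

\subsection{The integral to be evaluated}
By \eqref{eq:coefficient}, Corollary \ref{cor:polar} and Proposition \ref{prop:symbol}, up to a negligible error,
\[
c_N^{-|E|}P_H(N)=\E_\pi\big[1_{\mathrm{adm}}\,\cI_\pi(G(J+\cdot)_\le)\big],
\]
where the parameters $\pi^e$ are independent. Insert \eqref{eq:G}.
Call $w$ admissible if $|\av w_v|\ge1-\eps^2$ for all $v$.
The other $w$ give a negligible contribution, by Lemma \ref{lem:tau}(2), Lemma \ref{lem:dirichlet}, Proposition \ref{prop:rep} and \eqref{eq:taylor}.
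For admissible $w$, set
\[
\tilde w_v=w_v/\av w_v,\qquad\cT(A)=M\big(\tau(\tilde w,J+A)-1\big).
\]
Lemma \ref{lem:tau}(2) gives $|\cT|\le L^C\eps^3M$ on $(L\cA)^E$.

Let $\nu_n$ be the complex measure $n!\,n^{-n}e^{nz}z^{-n}\dd z$ on $\mathbb T$.
It has mass $1$ and total variation $1+O(1/n)$, and $|\nu_n|$ has density proportional to $e^{-n|z-1|^2/2}$.
We have $\int e^{z\cT}\dd\nu_M(z)=(1+\cT/M)^M$.
On functions invariant under a common rotation of the coordinates of $w_v$, the measure $\varpi^{-1}(\av w_v)^M\prod_iw_v(i)^{-N}\dd w_v$ agrees with $\nu_N^{\otimes N}$.
So let $\nu=\nu_N^{\otimes rN}\otimes\nu_M$ be the measure of $(w,z)$. Its total variation is bounded.

We apply Proposition \ref{prop:rep} to $(e^{z\cT})_\le$, and remove the truncation by \eqref{eq:conc}, \eqref{eq:weights}, \eqref{eq:taylor} and H\"older's inequality.
Up to a negligible error, this gives
\begin{equation}\label{eq:reduced}
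c_N^{-|E|}P_H(N)=\E_\pi\int1_{\mathrm{adm}}\,\E\big[1_\cG\,\omega\,\cD\,U\,e^{z\cT(A)}\big]\dd\nu(w,z).
\end{equation}
The matrices $\hat h^e$ are still free, and may depend on $\pi$ and $z$.

Until Section \ref{sec:end}, we fix admissible $\pi$ and $w$. Put
\[
\cN=\cN_\pi+\sum_v\|\tilde w_v-\one\|_2^2\le C\eps^2N .
\]
Since $K_p^T\tilde w_v=(\tilde w_v-p)/\hat p$ entrywise, we have
\begin{equation}\label{eq:leaf}
\|K_p^T\tilde w_v\|_2^2\le C\cN .
\end{equation}
Let $V(x)$ be the value of $\cT$ at $A^e=(t^e)^{-1}K_{p^e}(J+x^e)K_{q^e}^T$, so that $\cT(A)=V(\hat a)$ in \eqref{eq:reduced}.
Then $V=\sum_\Gamma V_\Gamma$, where $\Gamma$ runs over the nonempty subgraphs of $H$ without isolated vertices and
\[
V_\Gamma=N^{2-|\Gamma|}\sum_{(i_v)_{v\in\Gamma}}\ \prod_{v\in\Gamma}\tilde w_v(i_v)\prod_{e=vv'\in\Gamma}A^e_{i_vi_{v'}} .
\]
Here $|\Gamma|$ is the number of vertices. With $t_\Gamma=\prod_{e\in\Gamma}t^e$, and with both sums running over the triangles of $H$, set
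\[
T(x)=\sum_\Gamma\frac1{Nt_\Gamma}\sum_{(i_v)_{v\in\Gamma}}\ \prod_{e=vv'\in\Gamma}x^e_{i_vi_{v'}},\qquad
\mu_0(z)=-\frac{Nz^2}2\sum_\Gamma t_\Gamma^{-2}.
\]

Consider the vectors $p^e-\one$, $q^e-\one$ and $\mathrm i(\tilde w_v-\one)$.
We call a sequence of pairs $(\pi,w)$ \emph{typical} if $\cN$ is bounded, all $t^e\to1$, and any two of these vectors $y,y'$ satisfy
\[
|y|_\infty\to0,\qquad\sum_iy_i^2\to1,\qquad\sum_iy_iy_i'\to0 .
\]

\subsection{The cumulants}
Let $\triangle_e$ be the number of triangles of $H$ that contain $e$.

\begin{proposition}\label{prop:cumulants}
As a formal power series, write
\[
\log\E e^{zV(a)}=\mu_0(z)+\sum_{l\ge1}k_lz^l.
\]
Then $k_1=O(\cN^2)$, and each $k_l$ is bounded when $\cN$ is bounded.
Along typical sequences, $k_l$ tends to a limit $k_l^*$ that depends only on $H$ and $l$. These limits vanish for $l>4$, and
\[
\sum_lk_l^*=|E|-\frac{14}3\triangle-\frac12\sum_e\triangle_e^2+\binom\triangle2+\frac12\square .
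\]
\end{proposition}

\begin{proof}
(i) \emph{Diagrams.}
By \eqref{eq:mgf}, the $j$-th cumulant of $b$ is $c_j=(-1)^{j-1}(j-1)!$.
The formula for cumulants of products expresses the joint cumulant of $V_{\Gamma_1},\dots,V_{\Gamma_l}$ as a sum over partitions of the disjoint union of their edge sets.
Each block $B$ consists of copies of one edge $e(B)$ of $H$, and the blocks must connect the $l$ graphs.
Glue the graphs along the blocks. The partition contributes
\[
N^{\sum_j(2-|\Gamma_j|)}\prod_Bc_{|B|}\,(t^{e(B)})^{-|B|}\prod_xW_x,
\]
where $x$ runs over the vertices of the glued graph.
To describe $W_x$, let $v$ be the vertex of $H$ under $x$.
Form the connected bipartite \emph{incidence graph} between the graphs $\Gamma_j$ containing $x$ and the blocks $B$ ending at $x$. Then
\[
W_x=\sum_{(i_j),(k_B)}\ \prod_j\tilde w_v(i_j)\prod_{j\sim B}K^B(i_j,k_B),
\]
where $K^B$ is $K_{p^{e(B)}}$ or $K_{q^{e(B)}}$, according to the end of $e(B)$ that $v$ occupies.

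Expand each $K^B$ into its two summands.
Taking the second summand on $n$ links cuts the incidence graph into $n'\le n+1$ components.
The resulting term is $(-1)^nN^{n'-n}$ times a product of averages of monomials in the bounded weights $\tilde w_v$, $1/\hat p$ and $p/\hat p$.
Each average is $1+O(\cN/N)$ by Taylor's formula, because $\tilde w_v-\one$ and $p-\one$ have average zero. Hence
\begin{equation}\label{eq:W}
W_x=W_x^0+O(\cN),\qquad W_x^0=O(N),
\end{equation}
where $W_x^0$ is the value for $\tilde w_v=\one$ and $K^B=I-J/N$.
We have $W_x^0=0$ if the incidence graph has a leaf, and $W_x^0=N+O(1)$ if it has no bridge.
In particular, $k_1=O(\sum_\Gamma N^{2-|\Gamma|}\cN^{|\Gamma|})=O(\cN^2)$.

Assume now that $\cN$ is bounded, and identify parallel edges of the glued graph.
Call a vertex \emph{weak} if it is a leaf of some $\Gamma_j$, or an end of an edge that lies in only one $\Gamma_j$. Then $W_x^0=0$.
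Order the graphs so that each one after the first shares an edge with an earlier one.
Let $o_j\ge2$ be the number of old vertices of $\Gamma_j$, that is, of vertices lying in earlier graphs.
Call $\Gamma_j$ \emph{closing} if $o_j\ge3$, and put $\mathrm{ex}=\sum_{j\ge2}(o_j-2)$. This number does not depend on the order.
If there are $\mathrm{wk}$ weak vertices, the partition contributes
\[
O(N^{2-\mathrm{ex}-\mathrm{wk}}).
\]

(ii) \emph{Classification when $\mathrm{ex}+\mathrm{wk}\le2$.}
A graph that is not closing has at most one old edge, so each of its vertices is a leaf or meets a new edge.
By considering the last graph that contains a given vertex, we see that every vertex that is not weak is an old vertex of a closing graph.

If $\mathrm{ex}=0$, all vertices are weak. So all $\Gamma_j$ are the same single edge.

If $\mathrm{ex}\ge1$, then $\mathrm{wk}\le1$. Every edge then lies in at least two graphs, and no graph has two leaves.
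In particular, $\Gamma_l$ has no new vertex and is closing.

If $\mathrm{ex}=1$, then $\Gamma_l$ is a triangle, and the number of vertices is $2+\sum_{j<l}(|\Gamma_j|-2)\le3+\mathrm{wk}$.
A graph with exactly one leaf has at least four vertices. So $l=2$ for both values of $\mathrm{wk}$, and the diagram is a doubled triangle.

Let $\mathrm{ex}=2$, so that no vertex is weak. We use the following observation.
Suppose that a run of graphs that are not closing is followed by a triangle, and that the new edges of the run occur in no later graph.
Then the run is empty or is one copy of that triangle.
Indeed, the new edges of its last member meet all the vertices of that member and lie in the triangle, so that member is the triangle.
The same argument for a preceding member would make the last member closing.
There are now three cases.

\begin{itemize}
\item Some order ends with a graph on four vertices. Then there are four vertices in all, and the earlier graphs are one graph, or two triangles forming a diamond ($K_4$ minus an edge).
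We get a doubled four-cycle, diamond or $K_4$, or two triangles together with their diamond or its outer four-cycle.

\item Every order ends with a triangle, but some member $\Gamma$ is not a triangle. Deleting $\Gamma$ disconnects the others, since otherwise $\Gamma$ could be put last.
Put $\Gamma$ first, followed by the components in turn.
The last member of each component is closing. So there are two components, and in each only the last member, a triangle, is closing.
By the observation, each component is a triangle of $\Gamma$ or a doubled triangle sharing one edge with $\Gamma$.
As $\Gamma$ has no leaves and all its edges are covered, both components are triangles of $\Gamma$, and $\Gamma$ is their union.

\item All members are triangles. Let $\Gamma_j$ be the first closing one. By the observation, it is followed by one triangle, or by a doubled triangle with one old edge.
If $j=2$, we get a tripled triangle or two doubled triangles sharing an edge.
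If $j>2$, the first $j-1$ triangles leave at least $j+1$ edges covered once, and no three of these form a triangle.
Hence $j=3$ and $l=4$. We get two doubled triangles sharing an edge, or the four faces of a tetrahedron.
\end{itemize}
This proves that the $k_l$ are bounded, once the doubled triangle has been compared with $\mu_0$ below.

(iii) \emph{Evaluation.}
For a single edge repeated $l$ times, $W_x=\sum_i((\tilde w_v(i)-p_i)/\hat p_i)^l$.
Along typical sequences this tends to $1$ for $l=1$ and to $0$ for $l\ge2$.

A doubled triangle $\Gamma$ contributes $-\frac12z^2N^{-2}t_\Gamma^{-2}\prod_xW_x$.
If $p,p'$ are the parameter vectors of its two edges at $x$, then
\[
W_x=\sum_i\frac{\tilde w_v(i)^2}{(\hat p_i\hat p_i')^2}-1+O(1/N)=N+O(1).
\]
Along typical sequences the sum is $N-1+3+3+o(1)$, so $W_x=N+4+o(1)$.
This produces $\mu_0(z)$ and a remainder tending to $-6z^2$ per triangle.

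In the other diagrams, partitions with a singleton block contribute $o(1)$, as they do for the doubled triangle.
For the remaining partitions the incidence graphs have no bridge, so $W_x=N+O(1)$.
An edge covered twice has weight $c_2=-1$, and an edge covered three times has weight $c_3=2$.
The common edge of two doubled triangles has weight $c_4+2c_2^2=-4$.
Let $n_4,n_5,n_6$ be the numbers of four-cycles, diamonds and copies of $K_4$ in $H$, not necessarily induced.
Including symmetry factors, the contributions to $\sum k_l^*$ are:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
single edge & $|E|$\\
doubled triangle & $-6\triangle$\\
tripled triangle & $\frac{2^3}{3!}\triangle$\\
two doubled triangles sharing an edge & $-\frac12\sum_e\triangle_e^2$\\
two triangles and their union & $\big(\binom\triangle2-n_5\big)+2n_5$\\
two triangles and their outer four-cycle & $-n_5$\\
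doubled graph on four vertices & $\frac12(n_4-n_5+n_6)$\\
tetrahedron & $n_6$
\end{tabular}
\end{center}
Inspection of the graphs on four vertices gives $n_4-n_5+3n_6=\square$, and the formula follows.
\end{proof}

\subsection{A uniform bound}
The variable $T(a)$ has fluctuations of order $\sqrt N$, so $\E e^{zV(a)}$ involves exponentially large cancellations.
We choose $\hat h$ so as to remove them.

Let $h^e$ be the gradient in $a^e$ of those terms of $T(a)$ whose last edge is $e$.
It is a sum of terms $a'a''/(Nt_\Gamma)$, where $a',a''$ are earlier matrices or their transposes, and $T(a)=\sum_e\langle h^e,a^e\rangle$.
Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
For $|z|\le2$, set
\[
\hat h^e_{ij}=z\,h^e_{ij}\,\varphi(\eps^{-3/2}|h^e_{ij}|).
\]
With $\Lambda(y)=-y-\log(1-y)$, we have $Ue^{z\cT(A)}=e^{\Psi_z}$, where
\[
\Psi_z(a)=zV(a-\hat h\circ b)-\langle\hat h,a\rangle+\sum\Lambda(\hat h).
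\]
Here and below, pairings and sums run over all edges and positions.

\begin{lemma}\label{lem:hessian}
On $\cG$, the real Hessian of $\Psi_z$ has norm $O(\eps^{1/4})$ with respect to $\|\cdot\|_2$.
\end{lemma}

\begin{proof}
We first consider $V$ on the convex set where $|x^e|_\infty\le6$ and $\|x^e\|\le C\eps N$ for all $e$.
This set contains $0$, and it contains $\hat a$ for $a\in\cG$.
There the matrices $A^e$ have bounded entries and norm $O(\eps N)$.
A second derivative of $V_\Gamma$ replaces the matrices on two edges $e\ne e'$ by $t^{-1}K_pyK_q^T$ and its analogue for a second direction $y'$.
If $\Gamma$ is a star or consists of two disjoint edges, then $e$ has a leaf.
Summing over it and using \eqref{eq:leaf}, we get the bound $C\eps\|y\|_2\|y'\|_2$.

Otherwise $\Gamma$ has a third edge that avoids the common vertex of $e$ and $e'$, if there is one.
Fix the index at that common vertex.
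What remains is a bilinear form with a bounded kernel $\mathsf k$ between two probability spaces.
By the argument for \eqref{eq:counting}, applied to the third edge, this form is $O(\eps)$ on bounded functions.
So $\Tr(\mathsf k\mathsf k^*)^2=O(\eps)$, and the norm of $\mathsf k$ on $L^2$ is $O(\eps^{1/4})$.

Thus the Hessian of $V$ is $O(\eps^{1/4})$.
By \eqref{eq:K} and \eqref{eq:leaf}, $\|\nabla V(0)\|_2=O(\cN)$. Hence $\|\nabla V\|_2=O(\eps^{1/4}N)$ on the whole set.
The entries of $\nabla V$ are bounded.

On $\cG$, the derivatives $Dh$ and $D\hat h$ have norm $O(\eps)$.
Splitting each $a^e$ as in the definition of $d_e$ gives $|h^e|_2\le C\eps^2$. So $|h|\ge\eps^{3/2}$ at only $O(\eps M)$ positions.
For unit directions $y,y'$, the trace norm of $D^2h(y,y')$ is $O(1/N)$.
The cutoff map has second derivative $O(\eps^{-3/2})$.
Consequently, for every family $f$ of matrices with bounded entries,
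\begin{equation}\label{eq:D2h}
|\langle f,D^2\hat h(y,y')\rangle|\le C\big(\eps^{1/2}+\max_e\|f^e\|/N\big).
\end{equation}
By the chain rule, the Hessian of $\Psi_z$ consists of three parts.
The first is $zD^2V(D\hat a,D\hat a)$. The second consists of terms with a factor $D\hat h$, which are $O(\eps)$.
The third is $\langle f,D^2\hat h\rangle$ with $f=-zb\circ\nabla V(\hat a)-a+\Lambda'(\hat h)$.
As $\|f^e\|=O(\eps^{1/4}N)$, the lemma follows from \eqref{eq:D2h}.
\end{proof}

We write $Y\lesssim y$ if $\|Y\|_{L^n}\le C_ny$ for every fixed $n$.
The matrices $a^e$ have independent, bounded, centered entries, so
\begin{equation}\label{eq:moments}
\|a^e\|\lesssim\sqrt N,\qquad\|h^e\|\lesssim1,\qquad|h^e_{ij}|\lesssim N^{-1/2},\qquad\|Dh\|\lesssim N^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:gradient}
For $|z|\le2$ and $x=a-zh\circ b$, we have
\[
\|\nabla V(x)-\nabla T(a)\|_2\lesssim1+\cN.
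\]
\end{lemma}

\begin{proof}
The entries of $x$ are bounded, and $\|x-a\|_2\lesssim\sqrt N$.
By \eqref{eq:K}, the corresponding matrices satisfy $\|A^e-a^e/t^e\|_2\lesssim\sqrt{N(1+\cN)}$.
We treat each $\nabla_{x^e}V_\Gamma=t^{-1}K_p^T(\nabla_{A^e}V_\Gamma)K_q$ separately.

If $\Gamma$ is an edge, the norm is $O(\cN)$ by \eqref{eq:leaf}.
If $\Gamma$ is a path with two edges, the norm is at most $CN^{-1/2}\|A'\tilde w_v\|_2$, where $A'$ is the matrix of the other edge and $v$ is its leaf.
This is $\lesssim1+\cN$ by \eqref{eq:K} and \eqref{eq:leaf}.
If $\Gamma$ is a triangle, the gradient is $(tN)^{-1}$ times a product of $K_p^T$, $K_q$, two matrices $A$ and three diagonal matrices $\operatorname{diag}(\tilde w_v)$.
Replace each $A$ by $a/t$, and then the five other factors by $I$.
Each replacement costs $\lesssim1+\cN$, and the result is the corresponding term of $\nabla T(a)$.

Let $|\Gamma|\ge4$. An entry of $\nabla_{A^e}V_\Gamma$ is an average over at least two free indices, and we need $|\nabla_{A^e}V_\Gamma|_2\lesssim(1+\cN)/N$.
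Terms containing a factor $K_pJK_q^T$ satisfy this bound, since $|K_pJK_q^T|_2\le C\cN/N$.
In the other terms, expand the matrices $K$. This may detach ends of edges into new free vertices.
We get averages, with bounded deterministic vertex weights, of products of entries from distinct matrices $x^{e'}$, and at least two free indices $k,l$ occur in these entries.
Freeze all other indices, and discard the bounded factors that involve neither $k$ nor $l$.
It remains to show that the average over $k,l$ is $\lesssim1/N$.

In any such product, write the entry of the last edge as $a(1-zh)-zh$.
This matrix $a$ is independent of its $h$ and of all the other factors.
By conditional Hoeffding and \eqref{eq:moments}, an average over one index is therefore $\lesssim N^{-1/2}$.
If no edge joins $k$ and $l$, the double average is a product of two such averages.
If the last edge joins $k$ and $l$, the part $a(1-zh)$ gives $\lesssim1/N$, and the part $zh$ gives at most $C\|h\|/N$.
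In the remaining case, some edge joins $k$ and $l$, and the last edge meets only $k$, say.
The average over $l$ is $\lesssim N^{-1/2}$, and both parts of the last entry gain another $N^{-1/2}$ in the average over $k$.
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $Y_z=1_\cG\,e^{\Psi_z-\mu_0(z)}$ for $|z|\le2$.
\begin{enumerate}
\item We have $\|Y_z\|_{L^2}\le\exp\big(C\sqrt N(1+\cN)+C\cN^2\big)$.
\item If $\cN$ is bounded, then $\|Y_z\|_{L^2}$ is bounded.
\item Along typical sequences, $\E Y_z\to\exp\sum_lk_l^*z^l$ uniformly for $|z|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the polynomial
\[
\Psi_z^0=zV(a-zh\circ b)-zT(a)+\sum\big(\tfrac12z^2h^2+\tfrac13z^3h^3\big),
\]
and let $\mu(z)=\E\Psi_z^0$. This is a polynomial in $z$ of bounded degree.
With $f=\nabla V(a-zh\circ b)$, the gradient of $\Psi_z^0$ is
\[
z\big(f-\nabla T(a)\big)-z^2h\circ f+(Dh)^T\big(z^2h+z^3h\circ h-z^2b\circ f\big).
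\]
The entries of $\nabla T(a)$ are $\lesssim N^{-1/2}$. So \eqref{eq:moments} and Lemma \ref{lem:gradient} give $\|\nabla\Psi_z^0\|_2\lesssim1+\cN$.
By the Poincar\'e inequality, $\|\Psi_z^0-\mu(z)\|_{L^2}\le C(1+\cN)$.

With probability tending to one, all entries of $h$ are smaller than $\eps^{3/2}$.
Then $\Psi_z-\Psi_z^0=\sum O(|h|^4)$, and this difference and its gradient are $\lesssim1$.
Hence there is a subset of $\cG$ of probability at least $1/2$ on which $|\Psi_z-\mu(z)|$ and $\|\nabla\Psi_z\|_2$ are at most $C(1+\cN)$.
Let $d$ be the Euclidean distance to this subset.
By Lemma \ref{lem:hessian} and the convexity of $\cG$,
\[
|\Psi_z-\mu(z)|\le C(1+\cN)(1+d)+C\eps^{1/4}d^2\qquad\text{on }\cG.
\]
Since $\mathbb P(d>y)\le2e^{-cy^2}$, we conclude that
\begin{equation}\label{eq:L2}
\|1_\cG\,e^{\Psi_z-\mu(z)}\|_{L^2}\le e^{C(1+\cN)^2}.
\end{equation}

Integrating Lemma \ref{lem:gradient} along the segment from $0$ to $z$ gives
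\[
\E V(a-zh\circ b)=k_1-z\,\E\langle\nabla T(a),h\circ b\rangle+O\big(\sqrt N(1+\cN)\big).
\]
Each entry of $a$ has mean $0$ and second moment $\E(b-1)^2=-1$. Therefore
\[
\E\langle\nabla T(a),h\circ b\rangle=\E\sum h^2=N\sum_\Gamma t_\Gamma^{-2},
\]
where the last sum runs over triangles.
So $\mu-\mu_0=O(\sqrt N(1+\cN)+\cN^2)$, and (1) follows.

Let $\cN$ be bounded. By \eqref{eq:L2}, the function $\mathcal Z(z)=\E[1_\cG e^{\Psi_z-\mu(z)}]$ is holomorphic and uniformly bounded on $|z|<2$, and $\mathcal Z(0)\to1$.
So each Taylor coefficient of $\log\mathcal Z$ is bounded.
Applying \eqref{eq:oneentry} with $\sigma=1$, edge by edge, gives $\E e^{\Psi_z}=\E e^{zV(a)}$.
Each fixed Taylor coefficient of $e^{\Psi_z}$ is at most a power of $N$, while $\mathbb P(\cG^c)\le e^{-c\eps^2M}$. Hence, coefficientwise,
\[
\log\mathcal Z(z)=\mu_0(z)-\mu(z)+\sum_lk_lz^l+o(1).
\]
By Proposition \ref{prop:cumulants}, the polynomial $\mu-\mu_0$ has bounded coefficients. With \eqref{eq:L2}, this proves (2).
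The same identity identifies the limits of the Taylor coefficients of $\E Y_z$, and (3) follows from Montel's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}
We evaluate \eqref{eq:reduced}, whose inner expectation is $e^{\mu_0(z)}\E[\omega\cD Y_z]$.
Statements in probability about $(\pi,w,z)$ refer to the law of $\pi$ and the normalized measure $|\nu|$.

First consider $\mu_0$. Write $z=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$.
The variables $N(t^e-1)-2$ and $N\vartheta$ converge, with all exponential moments, to independent standard real Gaussians $\gamma_e$ and $\gamma_0$.
The phase $e^{\mathrm iM(\sin\vartheta-\vartheta)}$ of $\nu_M$ tends to $1$. Thus
\[
\mu_0(z)+\frac N2\triangle\longrightarrow\sum_e\triangle_e(2+\gamma_e)-\mathrm i\triangle\gamma_0
\]
in law. On the admissible set, the exponential of the left-hand side is bounded in $L^2$, and its integral tends to
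\begin{equation}\label{eq:gauss}
\exp\Big(6\triangle+\frac12\sum_e\triangle_e^2-\frac12\triangle^2\Big).
\end{equation}

The variables $(p,q,w)$ are independent of $(t,z)$.
By Lemma \ref{lem:dirichlet} and the form of $|\nu_N|$, the integral of $\Omega e^{cN\cN}$ over the admissible set is at most $e^{CN}$.
Since $\cN=o(N)$, Proposition \ref{prop:uniform}(1) and \eqref{eq:weights} show that the region $\cN>C_0$ contributes $o(e^{-N\triangle/2})$, if $C_0$ is large enough.
On $\cN\le C_0$ we have $|\E[\omega\cD Y_z]|\le C\Omega$, by Proposition \ref{prop:uniform}(2).
By Lemma \ref{lem:dirichlet}, we may then also assume that all $p_i^e,q_i^e\ge\delta$, so that $\omega=\Omega=1$.

The remaining region has probability tending to one, and $\E[\cD Y_z]$ is bounded on it.
The conditions defining a typical sequence hold in probability, by the law of large numbers and the representation of Dirichlet vectors by independent Gamma variables.
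It therefore suffices to find the limit of $\E[\cD Y_z]$ along typical sequences with $z\to1$.

Along such a sequence, $|S-b'|_2\to0$ and $|A-a|_2\to0$ in probability, for each edge. Hence
\[
\Tr\frac{S^TA}{tM}\to\E\big[b'(b-1)\big]=1,\qquad
\Big\|\frac{S^TA}{tM}\Big\|_2\le\frac{\|S\|_2\|A\|}{tM}\to0 .
\]
So $\cD\to e^{-2|E|}$ in probability, and in $L^2$ by \eqref{eq:weights}.
Proposition \ref{prop:uniform} now gives $\E[\cD Y_z]\to\exp(-2|E|+\sum_lk_l^*)$.

The measure $\nu_N^{\otimes rN}$ has mass $1$.
Combining the last limit with \eqref{eq:cN}, \eqref{eq:gauss} and Proposition \ref{prop:cumulants}, we find that the logarithm of $\theta_N^{-|E|}e^{N\triangle/2}P_H(N)$ tends to
\[
-|E|+\sum_lk_l^*+6\triangle+\frac12\sum_e\triangle_e^2-\frac12\triangle^2=\frac56\triangle+\frac12\square .
\]
This completes the proof. \qed

\section{Counting Orthogonal Latin Squares: Applications and Examples}\label{sec:examples}

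All Latin squares here have their rows, columns and symbols labeled by $[N]$.
Two of them are orthogonal if their superposition contains each ordered pair of symbols once.

\begin{corollary}\label{cor:MOLS}
For every fixed $k\ge1$, as $N\to\infty$,
\[
L_k(N)=(1+o(1))\frac{(N!)^{k(k+2)N}}{((N^2)!)^{k(k+1)/2}}
\exp\left(\binom{k+2}3\Big(\frac56-\frac N2\Big)\right).
\]
\end{corollary}

\begin{proof}
Let $r=k+2$, and suppose that all pairs $(f_v,f_{v'})$ are bijective.
The pair $(f_1,f_2)$ is one of the $M!$ identifications of $[M]$ with the cells of a square.
Under it, $f_3,\dots,f_r$ form an arbitrary $k$-tuple of mutually orthogonal Latin squares. Hence
\[
M!\,L_k(N)=\Big(\frac{M!}{(N!)^N}\Big)^rP_{K_r}(N).
\]
Apply Theorem \ref{thm:main} with $\triangle=\binom r3$ and $\square=0$.
\end{proof}

Theorem \ref{thm:main} for graphs that are not complete also gives second moments.

\begin{corollary}\label{cor:mates}
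Fix $k,l\ge1$. Let $X_N$ be the number of extensions of a uniformly random ordered $k$-tuple of mutually orthogonal Latin squares of order $N$ to an ordered $(k+l)$-tuple. Then
\[
\frac{L_k(N)}{L_{k+l}(N)}\,X_N\longrightarrow1\qquad\text{in }L^2.
\]
In particular, a proportion $1-o(1)$ of all Latin squares of order $N$ have
\[
(1+o(1))\,\frac{(N!)^{5N}}{((N^2)!)^2}\,e^{5/2-3N/2}
\]
orthogonal mates.
\end{corollary}

\begin{proof}
Clearly $\E X_N=L_{k+l}(N)/L_k(N)$.
Let $r=k+2$, and let $H$ consist of two copies of $K_{r+l}$ glued along a $K_r$. Then
\[
\frac{\E X_N^2}{(\E X_N)^2}=\frac{P_H(N)\,P_{K_r}(N)}{P_{K_{r+l}}(N)^2}.
\]
Every edge and every triangle of $H$ lies in one of the two cliques, and $H$ has no induced four-cycle.
So the ratio tends to $1$, by Theorem \ref{thm:main}.
\end{proof}

\begin{example}
Mates are often counted up to a renaming of their symbols, which divides their number by $N!$.
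For $N=10$, the main term in Corollary \ref{cor:mates} then equals about $1.15$.
McKay, Meynert and Myrvold \cite{MMM} found an average of about $1.02$ by sampling random Latin squares of order $10$.
This is only a numerical comparison, since our proof gives no explicit error bound at a given $N$.
\end{example}

\begin{example}
If $H$ is a forest, the orthogonality events are independent, and $P_H(N)=\theta_N^{|E|}$ exactly.
By Theorem \ref{thm:main}, a fixed graph satisfies $P_H(N)\sim\theta_N^{|E|}$ if and only if it contains no cycle of length three or four.
\end{example}

\end{document}
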